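# The Minimax Regret of Average-Reward MDPs up to a Universal Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Markov decision process (MDP) with $S$ states, $A$ actions and optimal bias span at most $H$, the worst-case regret after $T$ steps is at least of order $\sqrt{HSAT}$. Known upper bounds exceed this by unbounded logarithmic factors. We close the gap. We give a polynomial-time algorithm with expected regret at most $C\sqrt{v^\star SAT}+HSA\,\mathrm{polylog}(T)$, where $C$ is a universal constant and $v^\star\le 2H$ is a variance rate unknown to the algorithm. Hence the minimax regret is $\Theta(\sqrt{HSAT})$, with no logarithm in any parameter, once $T$ exceeds $HSA$ by a polylogarithmic factor. The same rate is attainable without knowing the span, with the unavoidable quadratic dependence on the span in the lower-order term. We also obtain the sharp episodic rate $\sqrt{H^3SAK}$ after a nearly optimal number of episodes, and regret $\widetilde O(\sqrt{HSABT})$ in stochastic games against an opponent with $B$ actions.

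## 1 Introduction

How much reward must an agent lose while it learns to control an unknown finite system that is never reset? Jaksch, Ortner and Auer (2010) proved a lower bound of order $\sqrt{DSAT}$ for MDPs of diameter $D$, and an upper bound of $\widetilde O(DS\sqrt{AT})$. Later work replaced $D$ by the span $H\le D$ of the optimal bias and reached $\widetilde O(\sqrt{HSAT})$ for large $T$ (Zhang and Ji, 2019; Boone and Zhang, 2024). The FOCUS algorithm of Zamir, Zurek and Chen (2026a) achieves $\widetilde O(\sqrt{HSAT}+HS^2A)$. Its authors conjecture that the second term can be reduced to $HSA$.

These results do not determine the order of the minimax regret, because their ratio to the lower bound is unbounded. For bandits, the corresponding gap was closed by Audibert and Bubeck (2009). We close it for average-reward MDPs.

| Result | Leading term | Lower-order term, up to logarithms | Needs $H$? |
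|---|---|---|---|
| Jaksch et al. (2010) | $\widetilde O(DS\sqrt{AT})$ | none | no |
| Boone and Zhang (2024) | $\widetilde O(\sqrt{HSAT})$ | $HS^{5/2}A^{3/2}T^{9/20}$ | no |
| Zamir et al. (2026a) | $\widetilde O(\sqrt{HSAT})$ | $HS^2A$ | yes |
| Zamir et al. (2026a) | $\widetilde O(\sqrt{HSAT})$ | $H^2S^3A$ | no |
| **Theorem 3.3** | $O(\sqrt{HSAT})$ | $HSA$ | yes |
| **Corollary 3.5** | $O(\sqrt{HSAT})$ | $H^2SA$ | no |

### 1.1 Contributions

Our main result is a regret bound whose leading term matches the lower bound up to a universal constant, with or without prior knowledge of the span. In both cases the burn-in is optimal up to logarithmic factors. In particular, the conjecture of Zamir et al. (2026a) holds for expected regret.

The proof has two new ingredients. The first is a bonus that grows at a state when the estimated value of that state falls. It replaces the union bound over states in the leading term. The second is a decoupling inequality for plans computed from a random half of the data.

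### 1.2 Related Work

**Sharp rates.** The closest result is by Zamir, Boone, Zurek and Chen (2026b). They obtain expected regret $O(\sqrt{H^3SAK})$ in episodic MDPs for sufficiently large $K$. Zurek and Chen (2026) obtain sharp average-reward rates with a generative model.

**Borrowed ideas.** Allowing optimism to fail with constant probability comes from MOSS (Audibert and Bubeck, 2009). The benefit of knowing the optimal reward was shown for bandits by Bubeck, Perchet and Rigollet (2013). We also use:

- monotone bonuses (Zhang, Ji and Du, 2021);
- a one-parameter leave-one-out argument (Agarwal, Kakade and Yang, 2020);
- counting the orders in which visit counts double (Zhang, Chen, Lee and Du, 2024);
- the self-bounding estimate for the variance of the value error, in the form used by Zamir et al. (2026a).

Our decoupling inequality was suggested by correlation rounding (Raghavendra and Tan, 2012). Blanc (2023) uses subsampling against adaptivity in a different setting.

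**Stochastic games.** Wei, Hong and Lu (2017) prove regret $\widetilde O(DS\sqrt{ABT}+D^3S^5AB)$ when all stationary policy pairs have hitting times at most $D$, and a $T^{2/3}$ bound under a weaker assumption. Liu, Luo, Ratliff and Zhang (2026) treat episodic games with unobserved opponent actions.

## 2 Preliminaries

**MDPs and regret.** A pair $z=(s,a)$ has a known reward $r_z\in[0,1]$ and an unknown transition law $P_z$. We assume that some $\rho^\star\in[0,1]$ and $h\in\mathbb R^S$ satisfy
$$\rho^\star+h(s)=\max_a\{r_{s,a}+P_{s,a}h\}\qquad\text{for all }s.$$
This holds in every weakly communicating MDP. Let $\pi^\star(s)$ be a maximizing action, and normalize $\max_s h(s)=0$. If $z_t=(s_t,a_t)$ is played at time $t$, then $\mathrm{Reg}(T)=\sum_{t\le T}(\rho^\star-r_{z_t})$. Throughout, $T\ge3$.

**Notation.** Write $N=SA$, $\mathrm{sp}(f)=\max f-\min f$, $\mathbb V(p,f)=pf^2-(pf)^2$ and $\sigma_z^2=\mathbb V(P_z,h)$. The letter $C$ denotes a universal constant that may change from line to line. The algorithm uses four sufficiently large universal constants $C_0,\dots,C_3$.

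## 3 Main Results

### 3.1 Algorithm

The inputs are $T$ and a number $H\ge1$. Set
$$L=\lceil C_0\log T\rceil,\qquad \bar H=HL^3,\qquad \lambda_{\max}=1/(HL^{20}).$$
Let $\mathcal G$ be the set of multiples of $1/T$ in $[-\bar H,0]$.

The basic subroutine is a *trial*. It has a target $\rho\le1$ and a parameter $\lambda\in(0,\lambda_{\max}]$, and it tries to earn $\rho$ per step. It uses no data from earlier trials.

Within a trial, the successive next states observed from each pair are cut into batches of sizes $1,1,2,2,4,4,\dots$. A pair has *level* $j$ if $2^j$ is the largest size for which both batches are complete. Before its second visit is complete it has no level. A pair is played at most $4\cdot2^j$ times at level $j$. Define
$$\beta_n(y)=\Big(\frac{y}{\lambda n^2}\Big)^{1/3},\qquad b_n(x,y)=x\max\Big\{\beta_n(y),\frac{5}{\lambda L^4n}\Big\}+24\lambda y .$$
Suppose one batch has been selected for each pair that has a level, with size $n_z$ and empirical law $\widehat P_z$. Action $a$ *supports* a vector $V$ at $s$ if $z=(s,a)$ has no level, or if
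$$V(s)\le r_z-\rho+\widehat P_zV+b_{n_z}\big(1+|V(s)|/H,\ \mathbb V(\widehat P_z,V)\big).\tag{1}$$

> **Algorithm 1: Trial$(\rho,\lambda)$.** Set $x_s=1$ for all $s$, and repeat the following *episode*.
> 1. For each pair with a level, select one of the two batches of that level by a fresh fair coin.
> 2. Compute the greatest $V\in\mathcal G^S$ that is supported at every state. If there is none, **fail**.
> 3. Set $x_s\leftarrow\max\{x_s,1+|V(s)|/H\}$ for all $s$. If $\sum_sx_s^2>C_1S$, **fail**.
> 4. Play supporting actions until some pair reaches a new level. Each step at a pair $z$ with a level incurs a *charge* $\lambda\mathbb V(\widehat P_z,V)$.

The main algorithm searches for the gain, and increases a guess $v$ of the variance when the charges grow too large. Let $\mathcal B(v)=\sqrt{vNT}+HNL^{23}$.

> **Algorithm 2.** For $v=1/T,4/T,16/T,\dots$, perform the following *run*. Abort a run as soon as its total charge exceeds $C_3\mathcal B(v)$. Stop after $T$ steps in total.
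> 1. Set $\bar\rho=1$, $\varepsilon_m=2^m\sqrt{vN/T}$, $\lambda_m=\min\{\varepsilon_m/v,\lambda_{\max}\}$ and $R_m=N/\lambda_m$. Let $m_\star$ be the least $m\ge1$ with $\varepsilon_m\ge1$.
> 2. Set $T_1=\infty$, and $T_m=\lceil C_2mR_m/\varepsilon_m\rceil$ for $m>1$.
> 3. In each stage $m=m_\star,\dots,1$, repeatedly call Trial$(\bar\rho-2\varepsilon_m,\lambda_m)$. After every $m$ failures, decrease $\bar\rho$ by $\varepsilon_m$. When a trial lasts $T_m$ steps, stop it and begin the next stage.

**Computational complexity.** By Lemma C.1, $V$ is found by starting from $0$ and repeatedly lowering an unsupported coordinate by $1/T$. This takes $O(S\bar HT)$ decrements, so the running time is polynomial in $S,A,H,T$.

### 3.2 Variance Parameter

**Definition 3.1.** The *variance rate* $v^\star$ is the least $v\ge0$ such that, for every initial state, policy and bounded stopping time $\tau$,
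$$\mathbb E\sum_{t\le\tau}\sigma_{z_t}^2\le v\,\mathbb E\tau+\mathrm{sp}(h)^2 .$$

**Lemma 3.2.** $v^\star\le\min\{2\,\mathrm{sp}(h),\ \max_z\sigma_z^2\}$.

The proof is in Appendix A. In deterministic MDPs, $v^\star=0$. Unlike the cumulative variance of Zamir et al. (2026a), this parameter is a worst case over policies.

### 3.3 Regret Bounds

**Theorem 3.3 (Regret Without Logarithmic Factors).** If $H\ge\max\{1,\mathrm{sp}(h)\}$, then Algorithm 2 satisfies
$$\mathbb E\,\mathrm{Reg}(T)\le C\sqrt{v^\star SAT}+C\,HSA\log^{24}T .$$

We prove this in Appendix B. The next three corollaries are proved in Appendix D.

**Corollary 3.4 (Minimax Regret).** Let $H\ge1$, $S\ge3$, $A\ge2$ and $T\ge HSA\log^{48}T$. The minimax expected regret over weakly communicating MDPs with $\mathrm{sp}(h)\le H$ lies between $C^{-1}\sqrt{HSAT}$ and $C\sqrt{HSAT}$.

The input $H$ does not appear in the leading term of Theorem 3.3, so it can be chosen without knowing the MDP.

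**Corollary 3.5 (No Prior Knowledge).** With $H=\max\{1,\sqrt{T/(SA)}/\log^{24}T\}$, Algorithm 2 satisfies
$$\mathbb E\,\mathrm{Reg}(T)\le C\sqrt{(1+\mathrm{sp}(h))SAT}+(1+\mathrm{sp}(h))^2SA\log^{48}T .$$

By Theorem 3.8 of Zamir et al. (2026a), the exponent $2$ cannot be lowered.

**Corollary 3.6 (Episodic MDPs).** Consider $K$ episodes of a time-inhomogeneous MDP with horizon $H$, $S$ states per step and a fixed initial distribution. There is a learner, which may change its policy within episodes, with expected regret at most
$$C\sqrt{H^3SAK}+C\,H^2SA\log^{24}(3HK).$$

This matches the lower bound of Domingues et al. (2021) up to a constant once $K\ge HSA\,\mathrm{polylog}(HK)$.

### 3.4 Lower Bound

The following version of the classical lower bound needs no relation between $H$ and $\log S$. Its standard proof is in Appendix E.

**Theorem 3.7.** Let $H\ge1$, $S\ge3$, $A\ge2$ and $T\ge HSA$. Every algorithm has expected regret at least $\sqrt{H(S-2)AT}/128-H$ on some communicating MDP with $\mathrm{sp}(h)=H$.

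### 3.5 Stochastic Games

Suppose an opponent simultaneously picks one of $B$ actions, which is revealed after the step. It may use any history-dependent strategy. Assume that
$$\rho^\star+h(s)=\max_{p}\min_b\sum_ap(a)\,(r_{s,a,b}+P_{s,a,b}h)\qquad\text{for all }s,$$
and measure regret against the value $\rho^\star$.

**Theorem 3.8.** Given $H\ge\max\{1,\mathrm{sp}(h)\}$, a polynomial-time algorithm has $\mathbb E\,\mathrm{Reg}(T)\le C\sqrt{HSABT\log^3T}$ for every $T$ and every opponent.

The proof is in Appendix F. For $B=1$, this determines the minimax regret within a factor $\log^{3/2}T$ in the range $CHSA\le T\le HSA\log^{48}T$, which Corollary 3.4 does not cover.

## 4 Technical Highlights

This section is informal and is not used in the proofs.

### 4.1 Why the Bonus Must Inflate Itself

Without a union bound, a constant fraction of the optimal actions may be underestimated. In a bandit this can be averaged out. In a continuing MDP the learner may pass through many regions and then stay forever in the first one where it errs.

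The target $\rho$ exposes such errors. A region that appears unable to earn $\rho$ sees its values fall. By (1), its bonuses then grow, and exploration resumes there. We show that each multiplier $x_s$ is dominated, on a likely event, by a variable with bounded second moment. The total cost of exploration therefore grows only by a constant factor.

### 4.2 Why Resampling Removes the Factor $S$

The vector $V$ depends on the data in $\widehat P_z$. For fixed sample sizes, a leave-one-out argument handles this. Online, however, the levels can increase in $\exp(\widetilde O(SA))$ orders. Paying for these orders only once requires joint concentration across all pairs, which leave-one-out does not give.

Lemma A.3 supplies it. We hide a sparse random set of batches. Plans that avoid all but one hidden batch have conditionally independent errors. By hypercontractivity, any error that affects a non-negligible fraction of all plans is still visible among these special plans.

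## 5 Conclusion

We determined the minimax regret of average-reward MDPs up to a universal constant, for all horizons beyond $HSA\,\mathrm{polylog}(HSA)$. We have not settled whether the same rate holds exactly in the remaining polylogarithmic window above $HSA$. Our bounds are in expectation, and we have not optimized the exponent $24$.

## A Technical Lemmas

**Lemma A.1.** If $0\le y\le M$, $\delta\ge0$ and $y(s)-py\le\delta$, then $\mathbb V(p,y)\le py^2-y(s)^2+2M\delta$.

*Proof.* We have $y(s)^2-(py)^2=(y(s)-py)(y(s)+py)\le2M\delta$. ∎

For Lemma 3.2, apply this with $y=-h$ and $\delta=1$, which is valid for every action, and telescope. The bound by $\max_z\sigma_z^2$ is immediate.

Let $\hat p$ be the empirical law of $n$ independent draws from $p$. For a vector $f$, put $M=\mathrm{sp}(f)$, $y=\mathbb V(p,f)$ and $\phi=(f-pf)^2$. The *score* $Y(\hat p,f)$ is the least $t\ge0$ with
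$$|(\hat p-p)f|\le\sqrt{2yt/n}+Mt/n,\qquad |(\hat p-p)\phi|\le\sqrt{2M^2yt/n}+M^2t/n .$$

**Lemma A.2.** Always $Y\le n$ and $|\mathbb V(\hat p,f)-y|\le y/2+5M^2Y/n$. For fixed $f$, we have $\mathbb P(Y>t)\le4e^{-t}$ and $\mathbb Ee^{Y/2}\le4$.

*Proof.* Both defining inequalities hold at $t=n$. Hence $((\hat p-p)f)^2\le3M^2Y/n$, using $y\le M^2/4$. Also $|\hat p\phi-y|\le y/2+2M^2Y/n$ and $\mathbb V(\hat p,f)=\hat p\phi-((\hat p-p)f)^2$. The tail bound is Bernstein's inequality for $f$ and $\phi$, and integrating it gives the moment bound. ∎

For the next lemma, let $U$ and $\mathcal W$ be finite sets. Let $X_{u,i}$, for $u\in U$ and $i\in\{0,1\}$, be independent finite-valued variables, with $X_{u,0}$ and $X_{u,1}$ identically distributed. For $\omega\in\{0,1\}^U$, write $X^\omega=(X_{u,\omega_u})_u$.

**Lemma A.3 (Decoupling).** Let $L\ge1$. For $u\in U$ and $w\in\mathcal W$, let $F_{u,w}\ge0$ satisfy
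$$\mathbb E\exp F_{u,w}(X_{u,0},x_{-u})\le e^L$$
for all fixed values $x_{-u}$ of the other coordinates. Let $q_{u,w}(X)$ be the least $q\ge0$ such that $F_{u,w}(X^\omega)>q$ for at most an $e^{-L}$ fraction of all $\omega$. Then
$$\mathbb E\max_w\sum_uq_{u,w}\le CL\,(L|U|+\log|\mathcal W|).$$

*Proof.* Let $D$ contain each $u$ independently with probability $1/L$, and let $\eta\in\{0,1\}^U$ be uniform. Call $X_{u,1-\eta_u}$ *hidden* if $u\in D$. For $u\in D$, let $Z_{u,w}\ge1$ be the average of $\exp F_{u,w}(X^\omega)$ over those $\omega$ that have $\omega_u=1-\eta_u$ and agree with $\eta$ on $D\setminus\{u\}$.

Each $Z_{u,w}$ involves only its own hidden variable. Given $D$, $\eta$ and the variables that are not hidden, the $Z_{u,w}$ for a fixed $w$ are therefore independent, with means at most $e^L$. By Jensen's inequality,
$$\mathbb E\max_w\sum_{u\in D}\log Z_{u,w}\le\log|\mathcal W|+L|U|.\tag{2}$$

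Now fix $X,u,w$. At least an $e^{-L}$ fraction of all $\omega$ have $F_{u,w}(X^\omega)\ge q_{u,w}$. So for some value $i$ of $\omega_u$, the set $Q$ of $\omega_{-u}$ with this property has density $\mu\ge e^{-L}$.

Let $\mu'$ be the density of $Q$ after fixing the coordinates in $D\setminus\{u\}$ to $\eta$. Then $\mathbb E\mu'=\mu$. Moreover, $\mathbb E\mu'^2$ is the probability that two $(1/L)$-correlated uniform strings both lie in $Q$. By the small-set expansion theorem (O'Donnell, 2014, Section 9.5), this is at most $\mu^{2/(1+1/L)}\le e^2\mu^2$.

The Paley–Zygmund inequality gives $\mu'\ge\mu/2$ with probability at least $1/(4e^2)$. Independently, $u\in D$ and $1-\eta_u=i$ with probability $1/(2L)$. When all of this occurs, $\log Z_{u,w}\ge q_{u,w}-L-1$. Thus, for every $X$ and $w$,
$$\mathbb E_{D,\eta}\sum_{u\in D}\log Z_{u,w}\ge\frac1{8e^2L}\sum_u(q_{u,w}-L-1).$$
Maximize over $w$ and compare with (2). ∎

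## B Proof of Theorem 3.3

We may assume $T\ge HN$, since $\mathrm{Reg}(T)\le T$. We take $C_0$ so large that $L$ exceeds every required constant, and $e^{L}$ exceeds each polynomial in $T$ and $L$ that arises from a union bound.

The next two lemmas hold conditionally on the history before a trial. They are proved in Appendix C. Let $\tau\le T$ be the length of the trial, which may be interrupted at any stopping time. Let $\Sigma=\lambda\sum_{t\le\tau}\sigma_{z_t}^2$, and let $\widehat\Sigma$ be the total charge.

**Lemma B.1 (Optimism).** If $\rho\le\rho^\star-1/T$, the trial fails with probability at most $1/8$.

**Lemma B.2 (Shortfall).** Let $\Xi=N/\lambda+(\rho^\star-\rho)_+\mathbb E\tau$. Then
$$\mathbb E\sum_{t\le\tau}(\rho-r_{z_t})\le C(\Xi+\mathbb E\Sigma),\qquad \mathbb E\widehat\Sigma\le C(\Xi+\mathbb E\Sigma),\qquad \mathbb E\Sigma\le C(\Xi+\mathbb E\widehat\Sigma).$$

Fix a run with parameter $v$, and condition on the history before it. Every trial takes at least one step, so there are at most $T$ trials. Summing over the trials of the run, define
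$$\mathrm{Cost}=\mathbb E\sum\big[R_m+\varepsilon_m\tau+(\rho^\star-\bar\rho)_+\tau\big],\qquad \mathrm{Gain}=\mathbb E\sum(\bar\rho-\rho^\star)_+\tau .$$

**Step 1: Errors in the search.** Call a decrease of $\bar\rho$ an *error* if it leaves $\bar\rho\le\rho^\star$. Let $E_m$ be the number of errors in stage $m$. An error requires $m$ failures at a target of at most $\rho^\star-\varepsilon_m\le\rho^\star-1/T$, and any success ends the stage. By Lemma B.1, $\mathbb P(E_m\ge k)\le8^{-mk}$, so $\mathbb EE_m\le2\cdot8^{-m}$. At all times, $(\rho^\star-\bar\rho)_+\le\sum_m\varepsilon_mE_m$.

**Step 2: Bounding Cost.** We claim that
$$\mathrm{Cost}\le CC_2^2\Big(\sqrt{vNT}+\sum_mm^2R_m\Big)+\frac5{C_2}\mathrm{Gain}.\tag{3}$$
We treat the three parts of Cost separately.

*The terms $(\rho^\star-\bar\rho)_+\tau$.* By Step 1, they contribute at most $T\sum_m2\varepsilon_m8^{-m}\le\sqrt{vNT}$.

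*The terms $R_m$.* Let $\delta_m=(\bar\rho-\rho^\star)_+$ at the start of stage $m$, or $0$ if the stage is not reached. The stage has at most $m(\delta_m/\varepsilon_m+E_m+1)$ trials, and $\delta_{m_\star}\le\varepsilon_{m_\star}$. For $m<m_\star$, the inequality $R_m\le2R_{m+1}$ gives
$$mR_m\delta_m/\varepsilon_m\le4T_{m+1}\delta_m/C_2 .$$
Here $T_{m+1}\delta_m$ is the contribution to Gain of the successful trial in stage $m+1$. So these terms contribute at most $C\sum_mmR_m+4\,\mathrm{Gain}/C_2$.

*The terms $\varepsilon_m\tau$.* Trials with $\bar\rho-\rho^\star\ge C_2\varepsilon_m$ contribute at most $\mathrm{Gain}/C_2$. Stage 1 contributes at most $\varepsilon_1T=2\sqrt{vNT}$. A stage $m>1$ has at most $m(C_2+E_m+2)$ other trials, each with $\varepsilon_m\tau\le2C_2mR_m$.

This proves (3). Since $m_\star\le L$ and $R_m\le2^{-m}\sqrt{vNT}+HNL^{20}$, the bracket in (3) is at most $C\mathcal B(v)$.

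**Step 3: Regret of a run.** From now on, $\Sigma$ and $\widehat\Sigma$ denote totals over the run. We have $\rho^\star-\rho=(\rho^\star-\bar\rho)+2\varepsilon_m$, so Lemma B.2 gives
$$\mathbb E\,\mathrm{Reg}_{\rm run}\le C(\mathrm{Cost}+\mathbb E\Sigma)-\mathrm{Gain}\le C(\mathrm{Cost}+\mathbb E\widehat\Sigma)-\mathrm{Gain}.\tag{4}$$
The constants here do not depend on $C_2$ or $C_3$. A single charge is at most $H$, so $\widehat\Sigma\le(C_3+1)\mathcal B(v)$. For large $C_2$, (3) and (4) give $\mathbb E\,\mathrm{Reg}_{\rm run}=O(\mathcal B(v))$.

**Step 4: Runs with $v\ge v^\star$ are rarely aborted.** In each trial of such a run, $\lambda_m(v^\star\mathbb E\tau+H^2)\le\varepsilon_m\mathbb E\tau+R_m$. Hence $\mathbb E\Sigma\le\mathrm{Cost}$.

The Bellman equation gives $\mathbb E\,\mathrm{Reg}_{\rm run}\ge-H$, so the first inequality in (4) gives $\mathrm{Gain}\le C\,\mathrm{Cost}+H$. For large $C_2$, (3) then gives $\mathrm{Cost}=O(\mathcal B(v))$. By Lemma B.2, $\mathbb E\widehat\Sigma\le C'\mathcal B(v)$, where $C'$ does not depend on $C_3$. With $C_3=4C'$, the run is aborted with probability at most $1/4$.

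**Step 5: Summing over runs.** Let $v_i=4^i/T$, and let $i^\star\le L$ be the first index with $v_i\ge v^\star$. Run $i^\star+k$ starts with probability at most $4^{-k}$, while $\sqrt{v_{i^\star+k}}=2^k\sqrt{v_{i^\star}}$. The expected regret is therefore $O(\sqrt{v_{i^\star}NT}+HNL^{24})$. Finally, $v_{i^\star}\le4v^\star+1/T$. ∎

## C Missing Proofs from Appendix B

Fix a trial. We may suppose that every pair has an independent stack of next states, drawn in advance. A *block* $u=(z,j)$, with $0\le j<\lceil\log_2T\rceil$, consists of the two batches of $z$ of size $2^j$. The set $U$ of blocks has size at most $NL$, and there are at most $NL+1$ episodes.

The function $\beta_n$ is increasing and subadditive. The AM–GM inequality and $\lambda\le\lambda_{\max}$ give
$$\beta_n(y)\le\lambda L^{12}y+\frac1{\lambda L^6n}\le\frac y{HL^8}+\frac1{\lambda L^6n}.\tag{5}$$

### C.1 The Planner

**Lemma C.1.** For $0\le x\le2L^3$, the map $V\mapsto pV+b_n(x,\mathbb V(p,V))$ is nondecreasing on $[-2\bar H,0]^S$ and commutes with adding constants. Consequently:

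1. The procedure of Section 3.1 finds the greatest everywhere-supported grid vector $V$, or shows that no grid vector is supported everywhere.
2. For $y\in\mathcal G$, let $V^{s,y}$ be the greatest grid vector that equals $y$ at $s$ and is supported at all other states, if there is one. It does not depend on the batches at $s$, and $V=V^{s,V(s)}$.

*Proof.* Where $\beta_n(y)\ge5/(\lambda L^4n)$, we have $\beta_n'(y)=1/(3\lambda n^2\beta_n(y)^2)\le\lambda L^8$. So $b_n(x,\cdot)$ is Lipschitz with constant $2\lambda L^{11}+24\lambda\le1/(4\bar H)$. Monotonicity follows from $|\partial\mathbb V(p,V)/\partial V(s')|\le4\bar Hp(s')$. Adding a constant to $V$ does not change the variance.

Thus support at $s$ is preserved when the other coordinates increase. Both families of vectors in the statement are therefore closed under coordinatewise maximum. For the same reason, the procedure never goes below an everywhere-supported vector. Finally, $V^{s,V(s)}\ge V$ is supported at $s$ as well, so it equals $V$. ∎

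### C.2 Errors on $h$

For each pair $z$, let $\xi_z$ be the least positive integer such that every batch of $z$, with size $n$ and $Y=Y(\hat p,h)$, satisfies
$$\sigma_z\sqrt{2Y/n}\le\min\big\{\xi_z\beta_n(\sigma_z^2)+\lambda\sigma_z^2,\ \ \beta_n(\sigma_z^2)+\xi_z\lambda\sigma_z^2\big\}.\tag{6}$$

**Lemma C.2.** $\mathbb P(\xi_z>i)\le Ce^{-\sqrt i/4}$. If all these scores are at most $L$, then $\xi_z\le4L^2$.

*Proof.* Assume $\sigma_z>0$, since otherwise $\xi_z=1$. Put $k=n\lambda^2\sigma_z^2$. With $i$ in place of $\xi_z$, (6) reads
$$\sqrt{2Y}\le\min\{ik^{-1/6}+k^{1/2},\ k^{-1/6}+ik^{1/2}\}.$$
By weighted AM–GM, the square of the right side is at least $\sqrt i$. This gives the second claim. The square is also at least $k+k^{-1/3}$. So a batch violates the inequality with probability at most $4\exp(-(\sqrt i+k+k^{-1/3})/4)$. Sum over the geometric sequence of values of $k$. ∎

### C.3 Errors on the Planned Vector

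**Lemma C.3.** Fix a vector $\phi$. For $u=(z,j)$, let $Y_u'$ be the maximum of $Y(\widehat P_z,V-\phi)$ over played episodes in which $z$ has level $j$, or $0$ if there are none. Then $\mathbb E\sum_uY_u'\le CNL^3$.

*Proof.* Let $X_{u,0},X_{u,1}$ be the batches of block $u$. Let $W$ list, in order, the pairs that reach a new level during the trial. It lies in a set $\mathcal W$ with $\log|\mathcal W|\le NL\log(N+1)\le NL^2$.

A prefix of $W$ determines all levels in an episode. That episode's vector $V$ is a function of the prefix and of $X^\omega$, where $\omega$ is its vector of coins.

For $u=((s,a),j)$ and $w\in\mathcal W$, define
$$F_{u,w}(x)=\tfrac12\max Y\big(x_u,\ V^{s,y}(x)-\phi\big).$$
The maximum is over prefixes of $w$ and values $y\in\mathcal G$ for which $V^{s,y}$ exists, and an empty maximum is $0$. These vectors do not depend on $x_u$. By Lemma A.2, the exponential moment required in Lemma A.3 is at most $4(NL+1)|\mathcal G|\le e^L$. Hence $\mathbb E\sum_uq_{u,W}\le CNL^3$.

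Condition on the stacks and on the history before an episode. Its coins $\omega$ are still uniform. Consider $\frac12Y(X_u^\omega,V-\phi)$ as a function of $\omega$, set to $0$ when $V$ does not exist. It exceeds its own upper $e^{-L}$-quantile with probability at most $e^{-L}$. By Lemma C.1, it is pointwise at most $F_{u,w}(X^\omega)$ for every $w$ extending the current prefix. So this quantile is at most $q_{u,W}$.

Thus $Y'_u\le2q_{u,W}$ for all $u$, except with probability $NL(NL+1)e^{-L}$. The exceptional event contributes at most $1$ to the expectation, because $Y'_u\le T$. ∎

### C.4 Proof of Lemma B.1

We construct a single vector that is supported in every episode. In this subsection, $r_s$, $P_s$, $\sigma_s$ and $\xi_s$ refer to the pair $(s,\pi^\star(s))$, and $P$ is the matrix with rows $P_s$. Let $I=4L^2$ and $\bar\xi_s=\min\{\xi_s,I\}$.

**Step 1: A correction to $h$.** For $1\le i\le I$, define
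$$d_i(s)=\lambda\sigma_s^2\,\bar\xi_s\mathbf 1\{\bar\xi_s>i\},\qquad \alpha_i(s)=\frac{\lambda\sigma_s^2}{Hi^2}\le1,\qquad G_i=\sum_{t\ge0}\big(\mathrm{diag}(1-\alpha_i)P\big)^td_i .$$
The same series with $\alpha_i$ in place of $d_i$ is at most $1$. Indeed, it is the probability of ever being killed when a visit to $s$ kills with probability $\alpha_i(s)$. So $G_i$ is finite, and
$$\mathbb EG_i(s)\le Hi^2c_i,\qquad\text{where }c_i=\max_{s'}\mathbb E\big[\xi_{s'}\mathbf 1\{\xi_{s'}>i\}\big].$$
Set
$$w_i=\min\{G_i,H\},\qquad g_i=3w_i-w_i^2/H\in[0,2H],\qquad g=\sum_{i\le I}g_i .$$
Then $\mathbb Eg_i(s)^2\le6H^2i^2c_i$. Lemma C.2 and Minkowski's inequality give
$$\mathbb Eg(s)^2\le CH^2.\tag{7}$$

**Step 2: Drift of the correction.** If $w_i(s)<H$, then $w_i(s)\ge d_i(s)+(1-\alpha_i(s))P_sw_i$. Otherwise $w_i(s)\ge P_sw_i$. In both cases,
$$w_i(s)-P_sw_i\ge d_i(s)\mathbf 1\{w_i(s)<H\}-\lambda\sigma_s^2/i^2 .$$
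Expanding the quadratic gives
$$g_i(s)-P_sg_i=\big(3-2w_i(s)/H\big)\big(w_i(s)-P_sw_i\big)+P_s(w_i-w_i(s))^2/H .$$
The first factor lies in $[1,3]$, and the last term is at least $\mathbb V(P_s,g_i)/(9H)$.

Let $i(s)$ be the first index with $w_i(s)<H$. It exists because $d_I=0$. Sum over $i$, using $\mathbb V(P_s,g)\le I\sum_i\mathbb V(P_s,g_i)$ and $9HI\le\bar H$. We obtain
$$g(s)-P_sg\ge d_{i(s)}(s)-5\lambda\sigma_s^2+\mathbb V(P_s,g)/\bar H,\qquad g(s)\ge2H(i(s)-1).\tag{8}$$

**Step 3: A good event.** Put $f=h-g-2H\in[-\bar H+1,0]^S$. Let $\mathcal E$ be the event that every batch of every pair $(s,\pi^\star(s))$ has score at most $L$ for each of $h$, $g$ and $f$.

These vectors depend on the stack of that pair only through $\bar\xi_s$, which has $I$ possible values. Replacing $\bar\xi_s$ by each of these constants and taking a union bound gives $\mathbb P(\mathcal E)\ge15/16$. On $\mathcal E$, Lemma C.2 gives $\bar\xi_s=\xi_s$.

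**Step 4: The vector $f$ is supported.** Assume $\mathcal E$. Fix $s$ and a batch $\hat p$ of size $n$ from $(s,\pi^\star(s))$. Write $i=i(s)$, $\nu=\mathbb V(P_s,g)$ and $\hat v=\mathbb V(\hat p,f)$. Use the first bound in (6) if $\xi_s\le i$, and the second otherwise. Together with the definition of the score, this gives
$$|(\hat p-P_s)h|\le i\beta_n(\sigma_s^2)+\lambda\sigma_s^2+d_i(s)+\frac{HL}n,\qquad |(\hat p-P_s)g|\le\frac\nu{2\bar H}+\frac{2\bar HL}n .$$
By the Bellman equation and (8),
$$r_s-\rho+\hat pf-f(s)\ge\frac1T+\frac\nu{2\bar H}-i\beta_n(\sigma_s^2)-6\lambda\sigma_s^2-\frac{3\bar HL}n .$$
By Lemma A.2, $\sigma_s^2\le2\mathbb V(P_s,f)+2\nu\le4\hat v+\zeta$, where $\zeta=2\nu+20\bar H^2L/n$. By (5),
$$i\beta_n(\sigma_s^2)+6\lambda\sigma_s^2\le2i\beta_n(\hat v)+24\lambda\hat v+\frac{5\zeta}{HL^6}+\frac4{\lambda L^4n}.$$
The term $\nu/(2\bar H)$ absorbs the multiple of $\nu$ coming from $\zeta$. The terms of order $1/n$ total at most $5/(\lambda L^4n)$, since $1/\lambda\ge HL^{20}$. Therefore
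$$f(s)+1/T\le r_s-\rho+\hat pf+b_n(2i+1,\hat v).$$
By (8), $1+|f(s)|/H\ge2i+1$. Round $f$ down to the grid. This only increases the multipliers, and by Lemma C.1 it lowers the right side by at most $1/T$. The rounded vector is thus supported at every state in every episode.

**Step 5: The budget.** On $\mathcal E$, the vector $V$ always exists and is at least $f-1/T$. Hence $x_s\le5+g(s)/H$. By (7) and Markov's inequality, $\sum_s(5+g(s)/H)^2\le C_1S$ with probability at least $15/16$ when $C_1$ is large. ∎

### C.5 Proof of Lemma B.2

At time $t$, write $z=z_t$, $s=s_t$ and $n=n_z$, and let $V$ be the current vector. Put $\Delta=(\rho^\star-\rho)_+$ and
$$e_t=(V(s)+\rho-r_z-P_zV)_+,\qquad \nu_t=\mathbb V(P_z,V-h).$$

**Step 1: Telescoping.** In expectation, $P_zV$ may be replaced by $V(s_{t+1})$. Telescoping within episodes gives
$$\mathbb E\sum_t(\rho-r_{z_t})\le\mathbb E\sum_te_t+\bar H(NL+1).\tag{9}$$
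The vector $y=V-h+\bar H$ lies in $[0,2\bar H]^S$, and the Bellman equation gives $y(s)-P_zy\le e_t+\Delta$. Apply Lemma A.1 and telescope again to get
$$\frac1{HL^5}\,\mathbb E\sum_t\nu_t\le\frac N\lambda+\frac4{L^2}\,\mathbb E\sum_t(e_t+\Delta).\tag{10}$$

**Step 2: One step.** There are at most $2N$ steps at pairs without a level. Each has $e_t\le\bar H+1$ and $\lambda\sigma_z^2\le H$, so together they contribute $O(N/\lambda)$. Consider any other step, and let $u$ be its block.

Let $Y_u$ be the sum of $Y'_u$, with $\phi=h$, and the scores of the two batches of $u$ for $h$. Lemmas A.2 and C.3 give $\mathbb E\sum_uY_u\le CNL^3$. Put $\zeta_t=\nu_t+\bar H^2Y_u/n$ and $\hat v_t=\mathbb V(\widehat P_z,V)$. Applying Lemma A.2 to $h$ and to $V-h$ gives
$$\hat v_t\le3\sigma_z^2+40\zeta_t,\qquad \sigma_z^2\le4\hat v_t+80\zeta_t.\tag{11}$$
By (1),
$$e_t\le|(\widehat P_z-P_z)h|+|(\widehat P_z-P_z)(V-h)|+b_n(x_s,\hat v_t).$$
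Here we take $x_s\le2L^3$ to be its value in the last played episode, so that $\sum_sx_s^2\le C_1S$.

Bound the first term by the first alternative in (6). The second is at most $\nu_t/(HL^5)+HL^5Y_u/n$. For the third, use (11) and subadditivity, and apply (5) to $\beta_n(40\zeta_t)$. The result is
$$e_t\le(\xi_z+2x_s)\beta_n(\sigma_z^2)+C\lambda\sigma_z^2+\frac{C\nu_t}{HL^5}+\frac Cn\Big(HL^5Y_u+\frac1{\lambda L}\Big).\tag{12}$$

**Step 3: Summing.** Within a block, $\sum_t1/n\le4$. So the last term of (12) has expected total at most $C(HNL^8+N/\lambda)\le CN/\lambda$.

If $z$ is played $k_z$ times, then
$$\sum_{t:z_t=z}\beta_n(\sigma_z^2)\le4\sum_{2^j\le k_z}(2^j\sigma_z^2/\lambda)^{1/3}\le20(k_z\sigma_z^2/\lambda)^{1/3}.$$
For $y\ge1$, AM–GM gives $y(k_z\sigma_z^2/\lambda)^{1/3}\le\lambda k_z\sigma_z^2+y^2/\lambda$. Also $\mathbb E\sum_z(\xi_z+2x_s)^2\le CN$, by Lemma C.2 and the budget. So the first term of (12) has expected total at most $C(N/\lambda+\mathbb E\Sigma)$.

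Insert (10) and absorb the term $(C/L^2)\,\mathbb E\sum_te_t$ on the left. This gives $\mathbb E\sum_te_t\le C(\Xi+\mathbb E\Sigma)$, and (9) yields the first claim.

Now (10) also gives $\lambda\,\mathbb E\sum_t\zeta_t\le C\Xi+(C/L^2)\,\mathbb E\Sigma$. Multiply (11) by $\lambda$ and sum to obtain the other two claims. For the last one, absorb $(C/L^2)\,\mathbb E\Sigma$ on the left. ∎

## D Proofs of the Corollaries

**Corollary 3.4.** Combine Theorem 3.3, Lemma 3.2 and Theorem 3.7.

**Corollary 3.5.** If $\sqrt{T/(SA)}/\log^{24}T\ge1+\mathrm{sp}(h)$, apply Theorem 3.3 and Lemma 3.2. Otherwise $\mathrm{Reg}(T)\le T\le(1+\mathrm{sp}(h))^2SA\log^{48}T$.

**Corollary 3.6.** Concatenate the episodes into one MDP with states $(s,i)$, $1\le i\le H$. Let $V_i^\star$ be the episodic optimal values, and let $H\rho^\star$ be the optimal expected return. Then $h(s,i)=V_i^\star(s)-(H-i+1)\rho^\star$ solves the Bellman equation and has span at most $H$. For $T=HK$, the two expected regrets coincide. Apply Theorem 3.3 with $SH$ states. The case $HK<3$ is trivial. ∎

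## E Proof of Theorem 3.7

Take $n=S-2$ *contexts* with reward $1/2$, and states $+$ and $-$ with rewards $1$ and $0$. Let $\theta=\frac1{16}\sqrt{HnA/T}$. Each context has an independent, uniformly random special action. The process starts at a uniform context and moves as follows.

- From a context, it moves to a uniform context with probability $1-1/H$. Otherwise it *exits* to $+$ or $-$. Given an exit, $+$ has probability $1/2+\theta$ under the special action and $1/2$ under the others.
- From $+$ or $-$, it moves to a uniform context with probability $1/H$, and otherwise stays.

The Bellman equation holds with $\rho^\star=(1+\theta)/2$ and, up to a shift, $h=0$ on contexts, $h(+)=H(1-\rho^\star)$ and $h(-)=-H\rho^\star$. A wrong action at a context has gap $\theta$. So the expected regret is at least $\theta\,\mathbb EM-H$, where $M$ counts wrong actions.

Condition on the state sequence with the signs erased. Its law does not depend on the actions. Let $k_x$ and $e_x$ count the visits to and exits from context $x$. Compare with the MDP in which $x$ has no special action. Each exit under the special action contributes at most $3\theta^2$ to the relative entropy. By Pinsker's inequality, averaged over the special action, each visit to $x$ picks that action with probability at most $1/A+\theta\sqrt{3e_x/(2A)}$.

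We have $\sum_x\mathbb Ek_x\ge T/2$, $\mathbb Ek_x^2\le2(T/n)^2$ and $\mathbb Ee_x\le T/(Hn)$. By Cauchy–Schwarz,
$$\mathbb EM\ge T/4-T\theta\sqrt{3T/(HnA)}\ge T/8.$$
Thus some choice of special actions gives expected regret at least $\theta T/8-H$. ∎

## F Proof of Theorem 3.8

Now $z=(s,a,b)$ and $N=SAB$. Let $v=32HL^3$, and assume $T\ge vN$, since otherwise the claim is trivial. Perform a single run of Algorithm 2 with $\lambda_m=\varepsilon_m/v$ and no abort rule.

In a trial, put $\mu=\lambda L^3\le1/(16H)$, restrict the grid to $[-3H,0]$, and omit the budget test. A mixed action $p$ supports $V$ at $s$ if, for every $b$,
$$V(s)\le\sum_ap(a)\Big[r_z-\rho+2\mu H+\widehat P_zV+\frac{2L}{\mu n_z}\Big].$$
For a triple without a level, the last two terms are replaced by $0$. Support is decided by a linear program. The right side is monotone in $V$, so the conclusions of Lemmas C.1 and C.3 still hold.

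**Step 1: Optimism.** Let $y=h+H\in[0,H]^S$ and $f=y+\mu y^2-2H\in[-2H,0]^S$. Then $\mathbb V(P_z,f)\le2\mathbb V(P_z,y)$. With probability at least $7/8$, all batches have score at most $L$ for $f$. In that case
$$\widehat P_zf+2L/(\mu n_z)\ge P_zf-\mu\mathbb V(P_z,y).$$
The replacement value $0$ satisfies this lower bound too.

Let $p$ be optimal at $s$, fix $b$, and put $\bar P=\sum_ap(a)P_z$. Since $\bar Py\ge y(s)-1$, Lemma A.1 gives
$$\sum_ap(a)\mathbb V(P_z,y)\le\mathbb V(\bar P,y)\le\bar Py^2-y(s)^2+2H .$$
So $f$ is supported with slack $\rho^\star-\rho$. Rounding down proves Lemma B.1 in this setting.

**Step 2: Shortfall.** Let $\nu_t=\mathbb V(P_{z_t},V)$, and use Lemma C.3 with $\phi=0$. Set
$$e_t=\mu\nu_t+2\mu H+(Y'_u+2L)/(\mu n),$$
or $e_t=4H$ if the triple has no level. By the definition of the score, the bracket in the support condition is at most $r_{z_t}-\rho+P_{z_t}V+e_t$ for the played triple.

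Condition on the history and on the opponent's current action. The learner's action still has law $p$, so $V(s_t)\le\mathbb E_t[r_{z_t}-\rho+V(s_{t+1})+e_t]$. This gives (9). Apply Lemma A.1 to $V+3H$ and the averaged transition law, and telescope:
$$\mathbb E\sum_t\nu_t\le9H^2(NL+1)+6H\,\mathbb E\sum_t\big(1+(\rho^\star-\rho)_++e_t\big).$$
Since $6H\mu\le3/8$, we can solve for $\mathbb E\sum_te_t$. Using $NL^3/\mu=R_m$ and $\mu H\le\varepsilon_m$, we obtain
$$\mathbb E\sum_t(\rho-r_{z_t})\le C\big(R_m+(\varepsilon_m+(\rho^\star-\rho)_+)\,\mathbb E\tau\big).$$

**Step 3: Combining.** Summing over trials gives $\mathbb E\,\mathrm{Reg}(T)\le C\,\mathrm{Cost}-\mathrm{Gain}$. The proof of (3) applies unchanged, now with $R_m=2^{-m}\sqrt{vNT}$. For large $C_2$, the expected regret is $O(\sqrt{vNT})$. ∎
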